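# Tighter PAC-Bayes Margin Bounds: the Optimal Leading Term of the Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound with a learnt prior controls the error of a Gaussian stochastic linear classifier through $\kappa$, the squared distance between the posterior and prior means divided by the number $n$ of held-out examples. This paper proves, under the same hypotheses, that the true error exceeds the empirical error by at most $2F(\sqrt\kappa/2)-1$, where $F$ is the normal distribution function, plus a confidence term of order $\sqrt{\ln n/n}$ for fixed $\kappa$. This function of $\kappa$ is the best possible at every $\kappa$, and it is strictly smaller than the worst-case gap of the PAC-Bayes-kl bound. For small $\kappa$ the gain amounts to multiplying the divergence by $2/\pi$. The new leading term is the tighter one whenever the empirical error and the bound lie between 0.2 and 0.8.

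A second bound gains at least the same factor at every fixed error rate, again with the optimal constant. That gain requires $\ln n/n\ll\kappa\ll1$, and that prior and posterior have nearly the same losses on the held-out examples. Some restriction is necessary, since we also show that the constant in the kl bound cannot be lowered uniformly.

## 1 Introduction

A support vector machine (SVM) is a linear classifier in a feature space whose dimension may be infinite, so guarantees on its error are expressed through norms and margins.

Rademacher complexity gives such guarantees for every Lipschitz loss [2, 9], and the optimal order of margin bounds is now known [12]. When the numerical value matters, the usual choice is the PAC-Bayes bound for Gaussian posteriors [10, 11]. Ambroladze, Parrado-Hernández and Shawe-Taylor [1] tightened it by centring the prior on a classifier learnt from part of the sample; see also [19]. Later work has reduced the logarithmic term [4, 15], exploited the variance of the loss [8], and used the learnt prior as a reference for an excess loss [17, 21]. Applied to a Gaussian posterior, these refinements all pay the Kullback-Leibler divergence, which is half the squared distance between the two means.

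The aim of this paper is to find the true price of that distance. The divergence would pay for any change of the distribution over classifiers, whereas this posterior only translates it. We exploit the difference by comparing the empirical process of a monotone loss directly with a linear process. The comparison loses no constant when the sample size is Poisson. It gives the exact leading term of the worst-case gap, and it also removes the factor 2 from the Rademacher bound for bounded monotone Lipschitz losses of linear classifiers.

The comparison is a relative of the Sudakov-Fernique inequality [5], the contraction principle [14] and the Slepian inequalities for infinitely divisible vectors [20]. Its proof uses the interpolation method of [7]. Bounds without the factor 2 are known for Gaussian data [18, 22]. To our knowledge they have not been obtained for arbitrary distributions.

Section 2 reviews the bound of [1] and the limit of its general-purpose refinements. The new bounds are proved in Section 3. Section 4 shows in what sense they are optimal and compares them with the original bound. Section 5 concludes.

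## 2 PAC-Bayes Bound

Let $\phi$ map patterns to nonzero vectors of a separable Hilbert space. We identify a labelled pattern $(x,y)$, $y\in\{-1,1\}$, with the unit vector $z=y\phi(x)/\|\phi(x)\|$, and write $D$ for its distribution. The sample $S$ has $m$ independent examples. A subset $R$ of $r$ of them, chosen without looking at the data, is used to learn the prior. The others are $z_1,\dots,z_n$, with $n=m-r\ge 1$.

Let $F$ be the standard normal distribution function, $F'$ its density and $\tilde F=1-F$. The stochastic classifier whose weights are Gaussian with mean $u$ and identity covariance errs on $z$ with probability
$$f_u(z)=\tilde F(\langle u,z\rangle).$$

**Definition (True and empirical error)** These are
$$Q_D(u)=\mathbb E_{z\sim D}f_u(z),\qquad \hat Q(u)=\frac1n\sum_{i=1}^n f_u(z_i).$$

**Definition (Complexity)** Given prior means $u_1,\dots,u_J$ that depend only on $R$, put $\kappa_j=\|u-u_j\|^2/n$. With a single prior we write $u_0$ and $\kappa$.

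In [1], $u=\mu w$ and $u_j=\eta_jw_r$, where $w_r$ is the normalised SVM trained on $R$. Let $\mathrm{kl}(q\|p)$ be the divergence between Bernoulli distributions, and let $\mathrm{kl}^{-1}(q,x)$ be the largest $p$ with $\mathrm{kl}(q\|p)\le x$.

**Theorem 2.1 (Multiple Prior PAC-Bayes Bound [1, Corollary 3.3])** For all $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$, for all $u$ and $j$,
$$\mathrm{kl}\big(\hat Q(u)\,\|\,Q_D(u)\big)\le\frac{\kappa_j}{2}+\frac{\ln\big(J(n+1)/\delta\big)}{n}.$$

The leading term of this bound is $\mathrm{kl}^{-1}(\hat Q,\kappa/2)$. For small $\kappa$ it equals
$$\hat Q+\sqrt{\hat Q(1-\hat Q)\,\kappa}+O(\kappa).\tag{1}$$

Replacing kl by another convex function in the generic PAC-Bayes theorem cannot improve this leading term [6]. A simple example shows that the obstacle comes from allowing arbitrary classifiers.

Let the patterns be uniform on $n^3$ points, and let $P_p$ err independently with probability $p$ at each point. Take the prior $(1-\frac1n)P_{p_0}+\frac1nP_p$. Take the posterior that errs independently with probability $q<p$ on the sample and $p$ elsewhere. Every example then has posterior loss $q$ and prior loss $p_0+O(1/n)$. The divergence is at most $n\,\mathrm{kl}(q\|p)+\ln n$, and the true error is at least $p-n^{-2}$. So these losses and the divergence do not suffice to certify less than $\mathrm{kl}^{-1}$, and an improvement has to use the structure of linear classifiers.

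## 3 Paying less for the distance to the prior

All arguments are conditional on $R$. For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$, and $\nu_A$ is its restriction to $A$.

A Poisson process $\xi$ with finite intensity $\nu$ consists of a Poisson number of independent points with law proportional to $\nu$. The mean number of points is the total mass of $\nu$. Restrictions of $\xi$ to disjoint sets are independent, and for bounded $g$ (see [13])
$$\mathbb E\,e^{\xi(g)}=e^{\nu(e^g-1)},\qquad \mathbb E\Big\|\int z\,d(\xi-\nu)\Big\|^2=\int\|z\|^2d\nu.\tag{2}$$

Our first step allows a monotone loss to be replaced by a linear one.

**Lemma 3.1 (Comparison of Poisson processes)** Let $U$ be a finite set. Let $g_u$, $k_u$ $(u\in U)$ and $c\ge0$ be bounded measurable functions such that
$$g_u(z)-g_{u'}(z)\le\big(k_u(z)-k_{u'}(z)\big)_++c(z)\qquad\text{for all }u,u',z.$$
If $\xi$ is a Poisson process with finite intensity $\nu$, then for all real numbers $a_u$,
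$$\mathbb E\max_u\big[(\xi-\nu)(g_u)+a_u\big]\le\mathbb E\max_u\big[(\xi-\nu)(k_u)+a_u\big]+\nu(c).$$

**Proof** For $\theta\in[0,1]$ let $\xi_\theta$ and $\xi'_\theta$ be independent Poisson processes with intensities $\theta\nu$ and $(1-\theta)\nu$. Define the random vector $X_\theta\in\mathbb R^U$ by
$$X_{\theta,u}=(\xi_\theta-\theta\nu)(g_u)+\big(\xi'_\theta-(1-\theta)\nu\big)(k_u)+a_u.$$
Fix $\epsilon>0$ and put $M(x)=\mathbb E_G\max_u(x_u+\epsilon G_u)$, where the $G_u$ are independent standard normal variables. The function $M$ is smooth and has a bounded gradient. For $x,y\in\mathbb R^U$ write
$$\Gamma(x,y)=M(x+y)-M(x)-\langle\nabla M(x),y\rangle.$$

Expand $\mathbb EM(X_\theta)$ as a series over the numbers of points of the two processes. Since $M$ grows at most linearly, the series can be differentiated term by term. The Poisson weights contribute the effect of adding one point, and the terms $\theta\nu$ and $(1-\theta)\nu$ contribute the gradient. With $g(z)=(g_u(z))_u$ and $k(z)=(k_u(z))_u$, the result is
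$$\frac{d}{d\theta}\mathbb EM(X_\theta)=\mathbb E\int\big[\Gamma(X_\theta,g(z))-\Gamma(X_\theta,k(z))\big]\,\nu(dz).\tag{3}$$

Fix $x$. Let $u^*$ be the almost surely unique maximiser of $x_u+\epsilon G_u$, and put
$$b_u=(x_u+\epsilon G_u)-(x_{u^*}+\epsilon G_{u^*}).$$
Then $b_u\le0=b_{u^*}$. Since $\langle\nabla M(x),y\rangle=\mathbb E_G\,y_{u^*}$, we have
$$\Gamma(x,y)=\mathbb E_G\max_u\,[b_u+y_u-y_{u^*}].$$
By the hypothesis, at every $z$,
$$\max_u[b_u+g_u-g_{u^*}]\le c+\max_u\big[b_u+(k_u-k_{u^*})_+\big]=c+\max_u[b_u+k_u-k_{u^*}].$$
The equality holds because an index with $k_u<k_{u^*}$ contributes at most $0$ to either maximum, while $u^*$ contributes $0$ to both.

Hence (3) is at most $\nu(c)$. Integrate over $\theta$ and let $\epsilon\to0$. ∎

The next lemma returns to a sample of fixed size. Put
$$\varepsilon_n(\delta)=\frac1{\sqrt{2\pi n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Lemma 3.2 (Return to a fixed sample size)** Let $U$ be countable, let $\psi_u$ be measurable functions with values in $[0,K]$, and let the real numbers $a_u$ be bounded above. Let $\xi$ have intensity $nD$, and suppose that
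$$\mathbb E\max_{u\in U'}[na_u-\xi(\psi_u)]\le0$$
for every nonempty finite $U'\subseteq U$. Then with probability at least $1-\delta$, for all $u\in U$,
$$a_u\le\frac1n\sum_{i=1}^n\psi_u(z_i)+K\varepsilon_n(\delta).$$

**Proof** Extend the sample to an infinite independent sequence, and let $\xi$ consist of its first $N$ terms, where $N$ is an independent Poisson variable with mean $n$. Then
$$\xi(\psi_u)\le\sum_{i\le n}\psi_u(z_i)+K(N-n)_+.$$
By Stirling's inequality, $\mathbb E(N-n)_+=n\Pr(N=n)\le\sqrt{n/(2\pi)}$. Monotone convergence now shows that
$$W=\sup_{u\in U}\Big[a_u-\frac1n\sum_{i\le n}\psi_u(z_i)\Big]$$
has mean at most $K/\sqrt{2\pi n}$. Changing one example changes $W$ by at most $K/n$. McDiarmid's inequality [16] therefore gives $\Pr(W>\mathbb EW+t)\le e^{-2nt^2/K^2}$. ∎

**Theorem 3.3 (Bound for monotone margin losses)** Let $\ell:\mathbb R\to[0,1]$ be nonincreasing, with $\ell(t)-\ell(t+x)\le\omega(x)$ for all $t$ and all $x\ge0$. Assume that $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. Let $u_0$ depend only on $R$, and fix $B>0$. Then for all $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $u$ with $\|u-u_0\|\le B$ satisfies
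$$\mathbb E_{z\sim D}\,\ell(\langle u,z\rangle)\le\frac1n\sum_{i=1}^n\ell(\langle u,z_i\rangle)+\omega\Big(\frac B{\sqrt n}\Big)+\varepsilon_n(\delta).$$

**Proof** Put $\rho=B/\sqrt n$. A supporting line of $\omega$ at $\rho$ gives $\alpha,c\ge0$ with
$$\omega(x)\le\alpha x+c\quad(x\ge0),\qquad \alpha\rho+c=\omega(\rho).$$
Let $\psi_u(z)=\ell(\langle u,z\rangle)$. Since $\ell$ is nonincreasing,
$$\psi_{u'}(z)-\psi_u(z)\le\alpha\langle u-u',z\rangle_++c.$$
Thus Lemma 3.1 applies with $\nu=nD$, $g_u=-\psi_u$ and $k_u(z)=\alpha\langle u-u_0,z\rangle$. Together with (2) it gives, on any finite subset of the ball,
$$\mathbb E\max_u(\nu-\xi)(\psi_u)\le\alpha B\,\mathbb E\Big\|\int z\,d(\xi-\nu)\Big\|+nc\le\alpha B\sqrt n+nc=n\,\omega(\rho).$$
Apply Lemma 3.2 with $a_u=D(\psi_u)-\omega(\rho)$ on a countable dense subset of the ball. The conclusion extends to the whole ball by continuity. ∎

For an $L$-Lipschitz loss the complexity term is $LB/\sqrt n$, where the Rademacher bound has $2LB/\sqrt n$ [9].

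For the stochastic classifier, an interval of length $x$ has the largest normal probability when it is centred at the origin. From now on we therefore take
$$\omega(x)=2F(x/2)-1.$$
This function is concave on $[0,\infty)$ and has slope at most $1/\sqrt{2\pi}$. We obtain our main result, whose hypotheses are those of Theorem 2.1.

**Corollary 3.4 (Sharp Multiple Prior Bound)** For all $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$, for all $u$ and $j$,
$$Q_D(u)\le\hat Q(u)+2F\Big(\frac{\sqrt{\kappa_j}}2\Big)-1+\sqrt{\frac2{\pi n}}+\sqrt{\frac{\ln\big(J(\|u-u_j\|+2)^2/\delta\big)}{2n}}.$$

**Proof** Apply Theorem 3.3 with $\ell=\tilde F$ to every $u_j$ and every integer $B\ge1$, with confidence parameter $\delta/(JB(B+1))$. These parameters sum to $\delta$. Given $u$ and $j$, use $B=\lfloor\|u-u_j\|\rfloor+1$. Then $B(B+1)\le(\|u-u_j\|+2)^2$ and $\omega(B/\sqrt n)\le\omega(\sqrt{\kappa_j})+1/\sqrt{2\pi n}$. ∎

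For small $\kappa$, this replaces the variance $\hat Q(1-\hat Q)$ in (1) by $1/(2\pi)$. That is a gain for examples near the decision boundary, but wasteful for those far from it. A learnt prior indicates which examples are which, so we can use Lemma 3.1 on one region and a change of measure on the rest. The linear process from the first region merely moves the centre of the prior used on the second. As a result, the distance to the prior is paid for only once.

On the second region we subtract a reference loss, as in [17]. We also average part of the Gaussian noise inside the loss, a device related to the partial aggregation of [3].

**Definition (Configuration)** A configuration consists of a mean $u_0$, a measurable region $A$, a measurable reference loss $f_0$ with values in $[0,1]$, and a number $s\in(0,1]$, all depending only on $R$. Its variance function is
$$v_u(z)=\begin{cases}\dfrac1{2\pi},&z\in A,\\[3mm](1-s^2)F'(\langle u,z\rangle)^2+s^2f_u(z)\big(1-f_u(z)\big)+\dfrac{(f_u(z)-f_0(z))^2}{s^2},&z\notin A.\end{cases}$$
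We write $\hat V(u)=\frac1n\sum_iv_u(z_i)$.

**Theorem 3.5 (Bound using the margins of the prior)** Fix $J$ configurations. For all $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$, for each of these configurations and all $u$,
$$Q_D(u)\le\hat Q(u)+\sqrt{\kappa\hat V(u)}+\frac\kappa{s^2}+1.1\,\frac{1+\sqrt{\ln(Jn/\delta)}}{\sqrt n}.$$

**Proof** By the union bound it suffices to treat $J=1$. Fix $\gamma\in(0,s^2]$ and define
$$\frac1\lambda=\frac1\gamma+\frac1{s^2},\qquad\beta=\frac\lambda{s^2}.$$
Then $\beta\le\frac12$ and $\lambda/(1-\beta)=\gamma$. Let $\xi$ have intensity $\nu=nD$. Let $U$ be a finite set of weight vectors, $E$ the span of $\{u-u_0:u\in U\}$, and $\Pi$ the orthogonal projection onto $E$. Put
$$H_u=(\nu-\xi)_{A^c}(f_u-f_0)-\frac\gamma2\,\xi_{A^c}(v_u).$$

*Step 1: a smoothed loss.* For $x\in u_0+E$ define
$$h_x(z)=\tilde F\Big(\frac{\langle x,z\rangle}{\sqrt{1-\sigma^2}}\Big),\qquad\sigma=s\|\Pi z\|.$$
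When $\sigma=1$ this is read as the indicator of $\langle x,z\rangle\le0$. Let $N_u$ be the Gaussian distribution on $u_0+E$ with mean $u$ and covariance $s^2\Pi$.

Fix $z$ and put $t=\langle u,z\rangle$. Under $N_u$, the variable $h_x(z)$ has the law of
$$\Pr\big(t+\sigma G+\sqrt{1-\sigma^2}\,G'\le0\ \big|\ G\big),$$
where $G,G'$ are independent standard normal variables. Its mean is therefore $f_u(z)$.

Let $c_l$ be the coefficients of the function $y\mapsto\mathbf 1\{t+y\le0\}$ in the orthonormal Hermite basis. Then $c_1^2=F'(t)^2$ and $\sum_{l\ge1}c_l^2=f_u(1-f_u)$. The conditional expectation above multiplies $c_l$ by $\sigma^l$, so its variance is
$$\sum_{l\ge1}\sigma^{2l}c_l^2\le s^2c_1^2+s^4\big(f_u(1-f_u)-c_1^2\big).$$
Consequently $d_x=h_x-f_0$ satisfies, for $z\notin A$,
$$\mathbb E_{x\sim N_u}d_x(z)=f_u(z)-f_0(z),\qquad\mathbb E_{x\sim N_u}d_x(z)^2\le s^2v_u(z).\tag{4}$$
Since $c_1^2\le f_u(1-f_u)$, we also have $s^2v_u\le f_u(1-f_u)+(f_u-f_0)^2\le1$ outside $A$. Thus $s^2v_u\le1$ everywhere.

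*Step 2: outside $A$.* Let
$$T(x)=\beta\nu_{A^c}(d_x)+\xi_{A^c}\big(\ln(1-\beta d_x)\big).$$
By (2), $\mathbb Ee^{T(x)}=1$. For $|y|\le\beta$ we have $\ln(1-y)\ge-y-y^2/(2(1-\beta))$. With (4) this gives $\mathbb E_{x\sim N_u}T(x)\ge\beta H_u$.

For a fixed $e\in E$, the divergence of $N_u$ from $N_{u_0+e}$ is $\beta\|u-u_0-e\|^2/(2\lambda)$. The change of measure inequality $\mathbb E_QT-\mathrm{KL}(Q\|P)\le\ln\mathbb E_Pe^T$ yields
$$\beta\max_{u\in U}\Big[H_u-\frac{\|u-u_0-e\|^2}{2\lambda}\Big]\le\ln\mathbb E_{x\sim N_{u_0+e}}\exp T(x).$$
Taking expectations and using Jensen's inequality,
$$\mathbb E\max_{u\in U}\Big[H_u-\frac{\|u-u_0-e\|^2}{2\lambda}\Big]\le0\qquad\text{for every }e\in E.\tag{5}$$

*Step 3: inside $A$.* Put
$$Y=\frac1{\sqrt{2\pi}}\,\Pi\int_Az\,d(\xi-\nu).$$
This vector is independent of $\xi_{A^c}$, and $\mathbb E\|Y\|^2\le\nu(A)/(2\pi)$. Condition on $\xi_{A^c}$ and apply Lemma 3.1 to $\xi_A$, with $g_u=-f_u$, $k_u(z)=\langle u-u_0,z\rangle/\sqrt{2\pi}$ and $c=0$. We obtain
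$$\begin{aligned}
&\mathbb E\max_u\Big[(\nu-\xi)_A(f_u)+H_u-\frac{\|u-u_0\|^2}{2\lambda}\Big]\\
&\qquad\le\mathbb E\max_u\Big[\langle u-u_0,Y\rangle+H_u-\frac{\|u-u_0\|^2}{2\lambda}\Big]\\
&\qquad=\frac\lambda2\,\mathbb E\|Y\|^2+\mathbb E\max_u\Big[H_u-\frac{\|u-u_0-\lambda Y\|^2}{2\lambda}\Big]\le\frac{\gamma\,\nu(A)}{4\pi}.
\end{aligned}$$
The last step uses $\lambda\le\gamma$, and (5) conditionally on $Y$.

The terms $(\nu-\xi)_{A^c}(f_0)$ and $\frac\gamma2\xi_A(v_u)$ do not depend on $u$. Their means are $0$ and $\gamma\nu(A)/(4\pi)$. Adding the first and subtracting the second gives
$$\mathbb E\max_{u\in U}\Big[n\Big(Q_D(u)-\frac\kappa{2\lambda}\Big)-\xi\Big(f_u+\frac\gamma2v_u\Big)\Big]\le0.$$

*Step 4: choice of $\gamma$.* The function $f_u+\frac\gamma2v_u$ takes values in $[0,\frac32]$ and is continuous in $u$. Apply Lemma 3.2 on a countable dense set, for each $\gamma\in\{s^2l/n:1\le l\le n\}$. With probability at least $1-\delta$, for all these $\gamma$ and all $u$,
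$$Q_D(u)\le\hat Q(u)+\Big(\frac{\gamma\hat V}2+\frac\kappa{2\gamma}\Big)+\frac\kappa{2s^2}+\frac32\,\varepsilon_n(\delta/n).$$
Note that $0<s^2\hat V\le1$. There are two cases.

- If $\sqrt{\kappa/\hat V}\le s^2$, take the smallest grid value that is at least $\sqrt{\kappa/\hat V}$. The bracket is then at most $\sqrt{\kappa\hat V}+1/(2n)$.
- Otherwise take $\gamma=s^2$. The bracket is then at most $\sqrt{\kappa\hat V}+\kappa/(2s^2)$.

The statement follows because $\frac12+\frac3{2\sqrt{2\pi}}$ and $\frac3{2\sqrt2}$ are both smaller than $1.1$. ∎

The natural reference is the loss of the prior, $f_0=f_{u_0}$. With $A$ empty and $s=1$, Theorem 3.5 is then an excess loss bound of the kind found in [17], and its variance function is at least $f_u(1-f_u)$.

The region $A$ and the parameter $s$ give two ways to lower this variance. Taking $A=\{z:f_0(z)(1-f_0(z))>1/(2\pi)\}$ caps it at $1/(2\pi)$ near the boundary of the prior, however far the posterior moves. Decreasing $s$ helps at all margins when the posterior losses stay close to those of the prior. To state the latter gain, put
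$$\hat I(u)=\frac1n\sum_{i=1}^nF'(\langle u,z_i\rangle)^2,\qquad\tau_j=\Big(\frac1n\sum_{i=1}^n\big(f_u(z_i)-f_{u_j}(z_i)\big)^2\Big)^{1/2}+\kappa_j^{1/4}.$$

**Corollary 3.6 (Bound for an accurate prior)** For all $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$, for all $j$ and all $u$ with $\|u-u_j\|\ge1$,
$$Q_D(u)\le\hat Q(u)+\Big(\sqrt{\hat I(u)}+3\sqrt{\tau_j}\Big)\sqrt{\kappa_j}+1.1\,\frac{1+\sqrt{\ln(Jn^2/\delta)}}{\sqrt n}.$$
Moreover, for every sample,
$$\hat I(u)\le\frac2\pi\cdot\frac1n\sum_{i=1}^nf_u(z_i)\big(1-f_u(z_i)\big)\le\frac2\pi\,\hat Q(u)\big(1-\hat Q(u)\big).\tag{6}$$

**Proof** Use Theorem 3.5 with means $u_j$, references $f_{u_j}$, $A$ empty, and $s^2=2^{-l}$ for the integers $0\le l\le\log_2n$. There are at most $Jn$ such configurations. Fix $u$ and $j$, and drop the index $j$.

Suppose $\tau\le1$. Since $\tau\ge n^{-1/4}$, some grid value satisfies $\tau\le s^2<2\tau$. For this value,
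$$\hat V\le\hat I+\frac{s^2}4+\frac{\tau^2}{s^2}\le\hat I+\frac32\tau,\qquad\frac\kappa{s^2}\le\kappa^{3/4}\le\sqrt{\tau\kappa},$$
and the bound follows. If $\tau>1$ and $\kappa\le1$, take $s=1$ and use $\hat V\le1$. If $\kappa>1$, the bound exceeds $1$.

For (6), the square $[-|t|,|t|]^2$ lies in the disc of radius $\sqrt2|t|$. Comparing their normal probabilities gives $(2F(t)-1)^2\le1-e^{-t^2}$, which is the inequality $F'(t)^2\le\frac2\pi F(t)\tilde F(t)$. The second part of (6) is Jensen's inequality. ∎

Thus, for fixed $J$ and $\delta$, the gap is at most $(\sqrt{\hat I}+o(1))\sqrt\kappa$ when $\tau\to0$ and $n\kappa/\ln n\to\infty$. At every fixed error rate in $(0,1)$, the variance in (1) is multiplied by $2/\pi$ or less. By the first inequality in (6), $\hat I$ is also at most $2/\pi$ times the variance of the excess loss bound.

## 4 Tightness of the bounds

One construction shows that the leading terms of both corollaries are attained. Below, $e_0,e_1,\dots$ are orthonormal vectors.

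**Proposition 4.1 (Attainable shifts of the margins)** Let $b$ be a bounded random variable and $\rho$ a bounded measurable function. There are distributions $D_n$, prior means $u_0$ with $\|u_0\|=n^{1/4}$, and sample-dependent vectors $u$ with the following properties. The prior margins $b_i=\langle u_0,z_i\rangle$ are independent copies of $b$. With probability tending to one, $\langle u,z_i\rangle=b_i+\rho(b_i)$ for all $i$. Finally, in probability,
$$\kappa\to\mathbb E\rho(b)^2,\qquad\hat Q(u)\to\mathbb E\tilde F\big(b+\rho(b)\big),\qquad Q_D(u)\to\mathbb E\tilde F(b).$$

**Proof** Let $\epsilon=n^{-1/4}$, with $n$ so large that $\epsilon|b|\le\frac12$. Let $D_n$ be the law of
$$z=\epsilon b\,e_0+\sqrt{1-\epsilon^2b^2}\,e_k,$$
where $k$ is uniform on $\{1,\dots,n^3\}$ and independent of $b$. Take
$$u_0=\frac{e_0}\epsilon,\qquad u=u_0+\sum_{i=1}^n\frac{\rho(b_i)}{\sqrt{1-\epsilon^2b_i^2}}\,e_{k_i}.$$
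With probability at least $1-1/n$ the indices $k_i$ are distinct, and the margins are then as stated. A new example has margin $b$ unless its index is one of the $k_i$, which has probability at most $n^{-2}$. The limits follow from the law of large numbers. ∎

**Optimality of Corollary 3.4.** Take the constants $b=-x/2$ and $\rho=x$, with $x>0$. Then $\kappa\to x^2$ and $Q_D-\hat Q\to\omega(x)$. Hence no continuous function of $\kappa$ that is smaller than $2F(\sqrt\kappa/2)-1$ at some point can bound the gap up to a vanishing term.

Since $\|u_0\|=o(\sqrt n)$, the same conclusion holds for any prior mean of norm $o(\sqrt n)$. This includes the origin and the priors $\eta_jw_r$ of [1] with fixed $\eta_j$. In this extremal example, $\hat Q+Q_D\to1$.

**Optimality of Corollary 3.6.** Take any bounded $b$ and $\rho(b)=xF'(b)$. Let $n\to\infty$ and then $x\downarrow0$. With $I=\mathbb EF'(b)^2$, we get $\tau\to0$ and $\hat I\to I$. The limit of $\kappa$ is $x^2I$, and that of the gap is $xI+O(x^2)$. So the ratio of the gap to $\sqrt{\kappa\hat I}$ tends to one. The coefficient $\sqrt{\hat I}$ is therefore optimal for every bounded distribution of margins, and in particular at every error rate.

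**Comparison with Theorem 2.1.** For every $\kappa>0$, the worst-case gap of the kl bound is strictly larger than $\omega(\sqrt\kappa)$. To see this, let $q=\tilde F(\sqrt\kappa/2)$ and $p=q+\omega(\sqrt\kappa)$. These are the probabilities of a half-line under two unit-variance normal laws with divergence $\kappa/2$. Their likelihood ratio is not constant on the half-line, so data processing gives $\mathrm{kl}(q\|p)<\kappa/2$. As $\kappa\to0$, the two worst-case gaps are asymptotic to $\sqrt{\kappa/4}$ and $\sqrt{\kappa/(2\pi)}$.

The new leading term is also strictly smaller whenever $q=\hat Q$ and $p=q+\omega(\sqrt\kappa)$ both lie in $[0.2,0.8]$, because then
$$\mathrm{kl}(q\|p)=\int_q^p\frac{x-q}{x(1-x)}\,dx\le\frac{(p-q)^2}{0.32}\le\frac\kappa{0.64\pi}<\frac\kappa2.$$

For example, take $n=10^5$, $\|u-u_0\|=100$, $\hat Q=0.3$, $J=1$ and $\delta=0.05$. Corollary 3.4 gives $Q_D\le0.436$ with all its terms included. The kl bound exceeds $0.454$ even with its logarithmic term deleted.

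The new bounds do not dominate Theorem 2.1 everywhere. Their confidence terms cost more, so the original can be tighter for small samples, small distances or very small errors. The smallest of the bounds may be reported after dividing $\delta$ among them. At very small errors, the constant of the original is in fact the right one.

**Proposition 4.2 (No uniform gain in the kl form)** For every $c<\frac12$ there are $\zeta>0$, distributions $D_n$, prior means $u_0$ and sample-dependent vectors $u$ such that $Q_D(u)>\hat Q(u)$ and $\mathrm{kl}(\hat Q(u)\|Q_D(u))\ge c\kappa+\zeta$ with probability tending to one.

**Proof** Fix a large number $b$, and put $p=e^{-b^2/2}$ and $\epsilon=n^{-1/4}$. Let $z=\epsilon e_0+\sqrt{1-\epsilon^2}\,e_k$, with $k$ uniform on $\{1,\dots,\lceil2n/b^2\rceil\}$. Let $K$ be the set of indices that do not occur among $z_1,\dots,z_n$. The proportion of indices in $K$ has mean tending to $p$, and it concentrates by McDiarmid's inequality. Take
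$$u_0=\frac{b\,e_0}\epsilon,\qquad u=u_0-\frac{b+\sqrt b}{\sqrt{1-\epsilon^2}}\sum_{k\in K}e_k.$$
Then $\hat Q(u)=\tilde F(b)$ and, in probability,
$$Q_D(u)\to(1-p)\tilde F(b)+pF(\sqrt b),\qquad\kappa\to\frac{2p\,(b+\sqrt b)^2}{b^2}.$$
As $b\to\infty$ we have $\tilde F(b)=o(p)$. The limits of $Q_D$ and of $\mathrm{kl}(\hat Q\|Q_D)$ are therefore both $(1+o(1))p$, while the limit of $\kappa$ is $(2+o(1))p$. It remains to choose $b$ large enough. ∎

## 5 Conclusions and open problems

For Gaussian stochastic linear classifiers, the largest gap between true and empirical error at a given distance from the prior is asymptotically $2F(\sqrt\kappa/2)-1$, which is less than the divergence suggests. When $\ln n/n\ll\kappa\ll1$ and the learnt prior predicts the losses of the posterior accurately, the optimal coefficient of $\sqrt\kappa$ is the root mean square of the normal density at the observed margins.

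Two questions remain open. We have not determined the best bound in terms of $\hat Q$ and $\kappa$ alone at intermediate error rates, when the prior may be inaccurate. Nor have we merged the confidence term with the complexity term, as the kl bound does. That would matter at the sample sizes used in [1], on which we have not evaluated the new bounds.

## References

[1] A. Ambroladze, E. Parrado-Hernández and J. Shawe-Taylor. Tighter PAC-Bayes bounds. In *Advances in Neural Information Processing Systems*, 2006.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

[3] F. Biggs and B. Guedj. Differentiable PAC-Bayes objectives with partially aggregated neural networks. *Entropy*, 23, 2021.

[4] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

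[5] S. Chatterjee. An error bound in the Sudakov-Fernique inequality. arXiv preprint, 2005.

[6] A. Y. K. Foong, W. P. Bruinsma, D. R. Burt and R. E. Turner. How tight can PAC-Bayes be in the small data regime? In *Advances in Neural Information Processing Systems*, 2021.

[7] C. Houdré, V. Pérez-Abreu and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications*, 4, 1998.

[8] K. Jang, K.-S. Jun, I. Kuzborskij and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. In *Conference on Learning Theory*, 2023.

[9] S. M. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *Advances in Neural Information Processing Systems*, 2008.

[10] J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6, 2005.

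[11] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems*, 2002.

[12] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv preprint, 2025.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[16] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[17] Z. Mhammedi, P. D. Grünwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. In *Advances in Neural Information Processing Systems*, 2019.

[18] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv preprint, 2022.

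[19] E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor and S. Sun. PAC-Bayes bounds with data dependent priors. *Journal of Machine Learning Research*, 13, 2012.

[20] G. Samorodnitsky and M. S. Taqqu. Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. *Annals of Probability*, 21, 1993.

[21] Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif and Y. Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. In *Advances in Neural Information Processing Systems*, 2024.

[22] L. Zhou, F. Koehler, P. Sur, D. J. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. In *Advances in Neural Information Processing Systems*, 2022.
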